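# A SUPERPOLYNOMIAL WORST-CASE LOWER BOUND FOR THE NEWTON–NODA ITERATION WITH ARBITRARY PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton–Noda iteration of Liu, Guo, and Lin computes the Perron pair of an irreducible nonnegative third order tensor, using a shift and a parameter $\theta_k$ in each step. We determine how far better choices can improve its worst-case step count in exact arithmetic. Consider positive tensors of dimension at most $L$ with entries in $[2^{-L},2]$, the constant starting vector, and relative tolerance $2^{-L}$. We construct such a tensor, with $L$-bit entries, on which $2^{(1/8-o(1))(\log_2L)^2}$ steps are needed for all positive parameters and all shifts not smaller than Noda's. This is sharp up to the constant in the exponent: with $\theta_k=1$ and suitably enlarged shifts, $2^{O((\log L)^2)}$ steps always suffice. With $\theta_k=1$ and Noda's own shift, a tensor of dimension three with real entries can require $2^{\Omega(L)}$ steps.

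**Key words.** inverse iteration, nonnegative tensor, Newton–Noda iteration, Perron vector, iteration complexity, lower bound

**AMS subject classifications.** 65F15, 65Y20, 15A69

## 1. Introduction.

For a nonnegative third order tensor $\mathcal A=(A_{ijk})$ of dimension $N$, define
$$\mathcal A(\mathbf x,\mathbf y)^{(i)}=\tfrac12\sum_{j,k}A_{ijk}\big(\mathbf x^{(j)}\mathbf y^{(k)}+\mathbf x^{(k)}\mathbf y^{(j)}\big),\qquad \mathcal A\mathbf x^2=\mathcal A(\mathbf x,\mathbf x).$$
Let $\circ$ denote the componentwise product and $\mathbf x^{[2]}=\mathbf x\circ\mathbf x$. If $\mathcal A$ is irreducible, it has a Perron pair $(\rho,\mathbf x_*)$ with $\mathcal A\mathbf x_*^2=\rho\mathbf x_*^{[2]}$ and $\mathbf x_*>0$ [3]. For $\mathbf x>0$, we call the components of $\mathcal A\mathbf x^2/\mathbf x^{[2]}$ the *ratios* at $\mathbf x$. The largest and the smallest are denoted by $\overline\lambda(\mathbf x)$ and $\underline\lambda(\mathbf x)$.

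In 2016, Liu, Guo, and Lin [8] combined Newton's method with Noda's inverse iteration for matrices [5, 12]. Their Newton–Noda iteration (NNI) has the form
$$2\sigma_k\,\mathbf x_k\circ\mathbf w_k-2\mathcal A(\mathbf x_k,\mathbf w_k)=\mathbf x_k^{[2]},\qquad
\mathbf x_{k+1}=\frac{\mathbf x_k+\theta_k\mathbf w_k/\|\mathbf w_k\|}{\big\|\mathbf x_k+\theta_k\mathbf w_k/\|\mathbf w_k\|\big\|}.\tag{1.1}$$
They use Noda's shift $\sigma_k=\overline\lambda(\mathbf x_k)$ and a rule for $\theta_k\in(0,1]$ that makes the shifts decrease, and they prove global and quadratic convergence. They also note that a step is cheaper if one simply takes $\theta_k=1$. The method was extended to higher orders, with a halving rule for $\theta_k$, in [9], and to other tensor eigenproblems in [10, 13]. As far as we know, none of these papers bounds the number of steps in terms of the size of the data.

The Perron root itself can be approximated in polynomial time by geometric programming, as Friedland and Gaubert [7] have shown. It is therefore natural to ask whether some rule for $\theta_k$ makes the NNI polynomial. We show that no rule does, even if it knows the solution, takes $\theta_k>1$, lets $\overline\lambda(\mathbf x_k)$ increase, or uses any shift $\sigma_k\ge\overline\lambda(\mathbf x_k)$. In this class of methods, the best possible worst-case step count on problems of size $L$ (Definition 2.3) is
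$$2^{\Theta((\log L)^2)}.$$
The upper bound uses shifts larger than Noda's. It needs no line search, and it holds for every irreducible tensor of dimension at most $L$ and every starting vector within Hilbert distance $L$ of $\mathbf x_*$. All results refer to exact arithmetic.

The closest earlier lower bound that we know is that of Esparza, Kiefer, and Luttenberger [6]. They showed that undamped Newton iteration for positive polynomial systems can need exponentially many steps per bit. Our example must also defeat all step lengths, and it rests on a different mechanism: a second order error spoils a merit function, as in the Maratos effect [11], and this happens on many nested scales. For the upper bound we borrow the implicit Euler scheme from nonlinear semigroup theory [2, 4], and the use of stochastic subgradients of convex monotone maps from Akian and Gaubert [1].

Section 2 fixes the notation and explains the idea. Section 3 gives the example and its basic properties. The lower bounds are proved in section 4 and the upper bound in section 5. Section 6 lists some remaining questions.

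## 2. Preliminaries, notation, and motivation.

We write $\mathbf e$ for the vector of ones, $\|\cdot\|$ for the 2-norm, and $\operatorname{osc}\mathbf v=\max\mathbf v-\min\mathbf v$. The Hilbert distance between positive vectors is
$$\operatorname{dist}(\mathbf x,\mathbf y)=\operatorname{osc}(\log\mathbf x-\log\mathbf y).$$
Corresponding ratios at $\mathbf x$ and $\mathbf y$ differ by a factor of at most $e^{2\operatorname{dist}(\mathbf x,\mathbf y)}$. All constants in $O(\cdot)$ are absolute.

THEOREM 2.1 (see [3] and [8, Theorem 2.5 and Lemma 3.1]). *Let $\mathcal A$ be irreducible and nonnegative, and let $\mathbf x_k>0$ be a unit vector. Then $\underline\lambda(\mathbf x_k)\le\rho\le\overline\lambda(\mathbf x_k)$. If $\sigma_k\ge\overline\lambda(\mathbf x_k)$, with strict inequality when $\mathbf x_k=\mathbf x_*$, then the matrix of the linear system in (1.1) is a nonsingular $M$-matrix and $\mathbf w_k>0$.*

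DEFINITION 2.2. *A run of (1.1) is admissible if every $\theta_k$ is positive and every $\sigma_k$ is as in Theorem 2.1. Step $k$ is the passage from $\mathbf x_k$ to $\mathbf x_{k+1}$.*

DEFINITION 2.3. *A problem of size $L$ consists of a third order tensor of dimension at most $L$ with entries in $[2^{-L},2]$, the starting vector $\mathbf x_0=\mathbf e/\|\mathbf e\|$, and the stopping test*
$$\big(\overline\lambda(\mathbf x_k)-\underline\lambda(\mathbf x_k)\big)/\overline\lambda(\mathbf x_k)\le2^{-L}.\tag{2.1}$$

The starting vector and the form of the test are those used in [8]. The eigenvalue equation shows that the squared components of $\mathbf x_*$ differ by a factor of at most $2^{L+1}$. Hence $\operatorname{dist}(\mathbf x_0,\mathbf x_*)\le L$.

**2.1. Motivation.** The following picture is not used in the proofs. Suppose that a ratio responds to a change in its own component at rate $d$. That component is corrected only by steps in which $\sigma_k-\rho$ is not much larger than $d$.

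Now arrange $n$ levels with very different rates, each tied nonlinearly to the next slower level. A slow move of size $\delta$ leaves errors of order $\delta^2$ in all faster levels. These errors raise $\overline\lambda$ and freeze the slower levels until they are repaired. Repairing the slowest of the faster levels spoils the others again, at order $\delta^4$. If $m$ such squarings remain visible, the cost satisfies
$$T(n,m)\ge T(n-1,m)+T(n-1,m-1),$$
whereas the number of bits in the data is only about $2^m$ times a polynomial in $n$.

An error of the favorable sign does not raise $\overline\lambda$, and a large $\theta_k$ can reverse signs. We therefore place two components with errors of opposite signs on each level.

## 3. The example and some basic properties.

**3.1. The tensor.** Fix integers $1\le m<n$, and let $T=\binom nm\ge n$. Let $\eta$ be the largest power of two not exceeding $c/T$, where $c>0$ is a sufficiently small absolute constant. No constant in $O(\cdot)$ in sections 3 and 4 depends on $c$. Put
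$$\delta_0=\eta,\qquad\delta_{i+1}=\eta^n\delta_i^2,\qquad\nu=\delta_m^2,\qquad\varepsilon=(\nu\eta^{2n})^2=\eta^{4(n+1)2^m},$$
and $d_l=\varepsilon^{n+1-l}$ for $0\le l\le n$.

Let $N=2n+2$, so that $\varepsilon N^4\le1$, and write $\mathbf x=(\xi,p_0,\dots,p_n,q_1,\dots,q_n)$. Define $F_0=2\xi^2$ and, for $1\le l\le n$,
$$F_l=(1-\eta+\eta^{2l+1})\xi^2+\eta p_{l-1}^2,\qquad
G_l=(1-2\eta-\eta^{2l+2})\xi^2+2\eta\,\xi p_{l-1}.$$
Let $\mathcal A_0$ be the nonnegative tensor, symmetric in modes two and three, for which the rows $\xi$, $p_l$, and $q_l$ of $\mathcal A_0\mathbf x^2$ are
$$\xi^2,\qquad(1-d_l)p_l^2+d_lF_l,\qquad(1-d_l)q_l^2+d_lG_l .$$
Our example is
$$\mathcal A=\mathcal A_0+\varepsilon^{n+3}\mathcal E,\tag{3.1}$$
where all entries of $\mathcal E$ equal one. Write $\varepsilon^{n+3}=2^{-b}$. The entries of $\mathcal A$ are integer multiples of $2^{-b}$ in $[2^{-b},2]$, and
$$b=O(n^22^m\,m\log n).\tag{3.2}$$

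In sections 3 and 4, all iterates and $\mathbf x_*$ are rescaled so that $\xi=1$. We define the residuals and a box by
$$P_l=F_l-p_l^2,\qquad Q_l=G_l-q_l^2,\qquad\mathcal B=\{\mathbf x:\xi=1,\ \|\mathbf x-\mathbf e\|_\infty\le\eta\}.$$

LEMMA 3.1. *The Perron vector of (3.1) has $p_0=\sqrt2+O(\varepsilon)$, and its other components are $1+O(\eta)$.*

*Proof.* The positive vector with $\xi=1$ and zero residuals has the stated form. Applying Theorem 2.1 to it gives $\rho\le1+4N^2\varepsilon^{n+3}$. Row $\xi$ of the eigenvalue equation reads $\rho-1=\varepsilon^{n+3}(\mathbf e^T\mathbf x_*)^2$, so $\mathbf e^T\mathbf x_*\le2N$. Row $p_l$ reads $d_lP_l=(\rho-1)(p_l^2-1)$, and row $q_l$ is similar. Thus all residuals of $\mathbf x_*$ are $O(\varepsilon^2N^4)=O(\varepsilon)$. The claim follows by induction on $l$. ∎

**3.2. Some basic properties.** Consider one admissible step from $\mathbf x\in\mathcal B$, with shift $\sigma$ and parameter $\theta$. Primes denote values after the step. The ratio in row $\xi$ exceeds one, so $s=\sigma-1>0$. Put
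$$a_l=\frac{d_l}{s+d_l},\qquad u_l=p_l(p_l'-p_l),\qquad v_l=q_l(q_l'-q_l).$$

LEMMA 3.2. *There is a $\gamma\in(0,1)$ such that, with $\beta_l=\gamma a_l$, we have $u_0=\beta_0P_0+O(\varepsilon)$ and $u_l=O(a_l+\varepsilon)$ for all $l$. For $l\ge1$,*
$$u_l=\beta_lP_l+\eta u_{l-1}+O(\varepsilon),\qquad v_l=\beta_lQ_l+\eta u_{l-1}/p_{l-1}+O(\varepsilon),\tag{3.3}$$
$$\begin{aligned}P_l'&=(1-2\beta_l)P_l+\eta(u_{l-1}/p_{l-1})^2-(u_l/p_l)^2+O(\varepsilon),\\
Q_l'&=(1-2\beta_l)Q_l-(v_l/q_l)^2+O(\varepsilon),\end{aligned}\tag{3.4}$$
$$a_{l-1}\max(P_l,Q_l)\le2\varepsilon.\tag{3.5}$$

*Proof.* Let $\mathbf z$ be the multiple of $\mathbf w$ whose $\xi$-component is one, and let $\mathbf g=\mathbf z-\mathbf x$. Then
$$\mathbf x'=\mathbf x+\gamma\mathbf g,\qquad\gamma/(1-\gamma)=\theta\|\mathbf x\|/\|\mathbf z\|.\tag{3.6}$$
The vector $\sigma\mathbf x\circ\mathbf z-\mathcal A(\mathbf x,\mathbf z)$ is a multiple of $\mathbf x^{[2]}$. By row $\xi$, the multiplier is $s-\pi$, where $\pi=\varepsilon^{n+3}(\mathbf e^T\mathbf x)(\mathbf e^T\mathbf z)$. The other rows become
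$$\begin{aligned}(s+d_l)p_l\mathbf g^{(p_l)}&=d_l\big(P_l+\eta p_{l-1}\mathbf g^{(p_{l-1})}\big)+\pi(1-p_l^2),\\
(s+d_l)q_l\mathbf g^{(q_l)}&=d_l\big(Q_l+\eta\mathbf g^{(p_{l-1})}\big)+\pi(1-q_l^2),\end{aligned}\tag{3.7}$$
where the term with index $l-1$ is absent for $l=0$. Hence $\|\mathbf g\|_\infty=O(1+\pi/d_0)$. On the other hand,
$$\pi/d_0=O\big(\varepsilon^2N^2(1+\|\mathbf g\|_\infty)\big)=O\big(\varepsilon(1+\|\mathbf g\|_\infty)\big).$$
It follows that $\|\mathbf g\|_\infty=O(1)$ and $\pi/d_0=O(\varepsilon)$. Now (3.7) gives the formula for $u_0$ and the bound $u_l=O(a_l+\varepsilon)$.

Since $(1-a_l)a_{l-1}\le d_{l-1}/d_l=\varepsilon$, we have $a_lu_{l-1}=u_{l-1}+O(\varepsilon)$. Thus (3.7) also gives (3.3). Substituting (3.3) into the identities
$$\begin{aligned}P_l'-P_l&=2\eta u_{l-1}-2u_l+\eta(u_{l-1}/p_{l-1})^2-(u_l/p_l)^2,\\
Q_l'-Q_l&=2\eta u_{l-1}/p_{l-1}-2v_l-(v_l/q_l)^2\end{aligned}$$
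proves (3.4). Finally, $\sigma\ge\overline\lambda(\mathbf x)$ implies $s\ge d_lP_l/p_l^2$ and $s\ge d_lQ_l/q_l^2$. Together with $a_{l-1}\le d_{l-1}/s$, this proves (3.5). ∎

We say that the step *reaches level $l$* if $a_l>\sqrt\varepsilon$. It then reaches all levels with larger index. Introduce the scaled quantities
$$U_l=\eta^{-l}u_l,\qquad Z_l=(X_l,Y_l)=(\eta^{1-2l}P_l,\ \eta^{-2l}Q_l),\qquad|Z_l|=|X_l|+|Y_l|.$$

LEMMA 3.3. *For $1\le l\le n$,*
$$U_l=U_{l-1}+\eta^{l-1}\beta_lX_l+O(\nu),\tag{3.8}$$
$$Z_l'=(1-2\beta_l)Z_l+U_{l-1}^2(\kappa_1,-\kappa_2)+O\big(\eta^{2l-1}|Z_l|^2+\nu\big),\tag{3.9}$$
*where $\kappa_1,\kappa_2=1+O(\eta)$ may depend on $l$ and on the step. If the step reaches level $l-1$, then $X_l,Y_l\le2\nu$. If it does not reach a level $l\ge0$, then $\beta_l\le\nu$ and $U_l=O(\nu)$.*

*Proof.* Recall that $\sqrt\varepsilon=\nu\eta^{2n}$. All claims except (3.9) follow from Lemma 3.2 by scaling. By (3.4),
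$$\begin{aligned}X_l'&=(1-2\beta_l)X_l+(U_{l-1}/p_{l-1})^2-\eta(U_l/p_l)^2+O(\nu),\\
Y_l'&=(1-2\beta_l)Y_l-(\eta^{-l}v_l/q_l)^2+O(\nu).\end{aligned}$$
By (3.8), $\eta U_l^2=O(\eta U_{l-1}^2+\eta^{2l-1}X_l^2+\nu)$. By (3.3), $\eta^{-l}v_l=U_{l-1}/p_{l-1}+O(\eta^l|Y_l|+\nu)$. Squaring this and using $2|xy|\le\eta x^2+y^2/\eta$ gives (3.9). ∎

## 4. Lower bounds.

**4.1. Arbitrary parameters and shifts.** Fix an admissible run for (3.1), and write $Z_l(k)$ for the value of $Z_l$ at $\mathbf x_k$. We call $\mathbf x_k$ *$(j,\delta)$-charged* if
$$|Z_l(k)-\delta^2(1,-1)|\le\delta^2/2\qquad\text{for all }j\le l\le n.$$
The condition is vacuous for $j=n+1$. By construction, $\mathbf x_0=\mathbf e$ is $(1,\eta)$-charged.

LEMMA 4.1. *Let $1\le j\le n$, $\delta_{m-1}\le\delta\le\eta$, and $k\le k'\le T$. Suppose that $\mathbf x_k$ is $(j,\delta)$-charged, that $\mathbf x_k,\dots,\mathbf x_{k'-1}\in\mathcal B$, and that none of the steps $k,\dots,k'-1$ reaches level $j-1$.*

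(i) *We have $|Z_l(t)|\le3\delta^2$ for $l\ge j$ and $k\le t\le k'$. In the steps $k,\dots,k'-1$, we have $U_l=O(\delta^2)$ for $l\ge j-1$.*

*Suppose in addition that $\mathbf x_{k'}\in\mathcal B$.*

(ii) *If $l\ge j$ and a step $t\in[k,k']$ reaches level $l-1$, then $|Z_l(t)|=O(T\eta^{2l-1}\delta^4)$.*

(iii) *If step $k'$ reaches level $j-1$, then some step $t\in[k,k')$ reaches level $j$ and produces a $(j+1,\delta')$-charged vector $\mathbf x_{t+1}$ with $\eta^n\delta^2\le\delta'\le\eta$.*

*Proof.* Put $e_l=\eta^{2l-1}\delta^4$, and note that $\nu\le\eta^{2n}\delta^4\le e_l$.

(i) Initially $|Z_l|\le5\delta^2/2$. Suppose that $|Z_l|\le3\delta^2$ for all $l\ge j$ before some step. Since $U_{j-1}=O(\nu)$, (3.8) gives $U_l=O(\delta^2)$. Since $|1-2\beta_l|\le1$, (3.9) then gives $|Z_l'|\le|Z_l|+O(\delta^4)$. The total increase over $T$ steps is $O(T\delta^4)\le\delta^2/2$, which closes the induction.

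(ii) Let $t_1<t_2<\cdots$ be the steps in $[k,k']$ that reach level $l-1$. In each other step before $k'$, Lemma 3.3 and (i) give
$$Z_l'=(1-2\beta_l)Z_l+O(e_l).\tag{4.1}$$
Consequently,
$$Z_l(t_1)=\mu_0Z_l(k)+O\big((t_1-k)e_l\big),\tag{4.2}$$
$$Z_l(t_{i+1})=\mu_iZ_l(t_i)+\mu_i'(\kappa_1,-\kappa_2)+O\big((t_{i+1}-t_i)e_l\big),\tag{4.3}$$
for some scalars $\mu_i,\mu_i'$ with $|\mu_i|\le1$. Here $\kappa_1,\kappa_2$ belong to step $t_i$.

At each time $t_i$, both entries of $Z_l$ are at most $2\nu$. Therefore, for any weights $\omega_1,\omega_2\in[1/2,3/2]$,
$$|\omega_1X_l+\omega_2Y_l|\ge\min(\omega_1,\omega_2)\,|Z_l|-O(\nu)\qquad\text{at time }t_i.$$
In (4.2), use the weights $(-Y_l(k),X_l(k))/\delta^2$, which annihilate $Z_l(k)$. This gives $|Z_l(t_1)|=O(Te_l)$. In (4.3), use the weights $(\kappa_2,\kappa_1)$, which annihilate the middle term. This gives
$$|Z_l(t_{i+1})|\le(1+O(\eta))|Z_l(t_i)|+O\big((t_{i+1}-t_i)e_l\big).$$
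Since $(1+O(\eta))^T\le2$, the claim follows.

(iii) We have $X_j(k)\ge\delta^2/2$, whereas $X_j(k')=O(Te_j)$ by (ii). Summing (4.1) with $l=j$ over the steps $k,\dots,k'-1$ gives $\sum2\beta_j|X_j|\ge\delta^2/4$. Hence $\beta_j|X_j|\ge\delta^2/(8T)$ in some step $t$. By (i), $\beta_j\ge1/(24T)>\nu$ in this step, so it reaches level $j$.

Let $\delta'=\eta^{j-1}\beta_j|X_j(t)|$. Then
$$\eta^n\delta^2\le\eta^j\delta^2\le\frac{\eta^{j-1}\delta^2}{8T}\le\delta'\le3\delta^2\le\eta.$$
If $j=n$, we are done. Otherwise $n\nu\le n\eta^2\delta'^2\le\eta\delta'^2$. For $l>j$, step $t$ reaches level $l-1$, so (ii) gives
$$|Z_l(t)|=O(T\eta^{2j+1}\delta^4)=O(T^3\eta^3\delta'^2).$$
By (3.8), $|U_l|=\delta'+O(\delta'^2)$ in step $t$ for every $l\ge j$. Now (3.9) yields
$$Z_l(t+1)=\delta'^2(1,-1)+O\big((\eta+T^3\eta^3)\delta'^2\big),\qquad l>j.$$
Since $T\eta\le c$, the vector $\mathbf x_{t+1}$ is $(j+1,\delta')$-charged. ∎

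THEOREM 4.2. *Let $\mathcal A$ be the positive tensor (3.1). Every admissible run from $\mathbf x_0=\mathbf e/\|\mathbf e\|$ satisfies*
$$\operatorname{dist}(\mathbf x_k,\mathbf x_*)\ge\frac13,\qquad\frac{\overline\lambda(\mathbf x_k)-\underline\lambda(\mathbf x_k)}{\overline\lambda(\mathbf x_k)}>2^{-b}\qquad\text{for all }0\le k\le\binom nm .$$

*Proof.* Let $k_*\le\infty$ be the first step that reaches level $0$. We first show by induction that $\mathbf x_k\in\mathcal B$ for $k\le\min(k_*,T)$. If the earlier iterates lie in $\mathcal B$, apply Lemma 4.1(i) with $(j,\delta)=(1,\eta)$. Together with (3.3), it shows that each earlier step changed each component by $O(\eta^2)$. Hence $\|\mathbf x_k-\mathbf e\|_\infty=O(T\eta^2)\le\eta$.

Suppose that $k_*<T$, and let $\Sigma(x,y)=\sum_{r=0}^y\binom xr$. We claim the following. If $k\le k_*$, if $\mathbf x_k$ is $(j,\delta)$-charged with $\delta_i\le\delta\le\eta$ and $0\le i\le m$, and if $k'\ge k$ is the first step that reaches level $j-1$, then
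$$k'-k+1\ge\Sigma(n+1-j,\ m-i).\tag{4.4}$$
Note that $k'\le k_*$. We use downward induction on $j$. If $j=n+1$ or $i=m$, the right-hand side is one.

Otherwise, take $t$ and $\delta'\ge\delta_{i+1}$ from Lemma 4.1(iii). The vector $\mathbf x_k$ is also $(j+1,\delta)$-charged, and step $t$ reaches level $j$. Hence
$$t-k+1\ge\Sigma(n-j,m-i).$$
The vector $\mathbf x_{t+1}$ is $(j+1,\delta')$-charged, and step $k'$ reaches level $j$. Hence
$$k'-t\ge\Sigma(n-j,m-i-1).$$
Adding these inequalities proves (4.4).

For $k=0$, $j=1$, and $i=0$, we obtain $k_*+1\ge\Sigma(n,m)\ge T+1$, a contradiction. Thus $\mathbf x_0,\dots,\mathbf x_T\in\mathcal B$.

For $\mathbf x\in\mathcal B$, Lemma 3.1 gives $\operatorname{dist}(\mathbf x,\mathbf x_*)=\frac12\log2+O(\eta)\ge\frac13$. Moreover, $\overline\lambda(\mathbf x)\le2$, and the ratios in rows $p_0$ and $\xi$ differ by
$$d_0P_0/p_0^2+O(N^2\varepsilon^{n+3})\ge d_0/2.$$
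Since $d_0/4>2^{-b}$, the proof is complete. ∎

COROLLARY 4.3. *As $L\to\infty$, there are problems of size $L$, with entries that are integer multiples of $2^{-L}$, on which every admissible run needs at least $2^{(1/8-o(1))(\log_2L)^2}$ steps.*

*Proof.* Take $n=\lfloor L^{1/4}\rfloor$ and $m=\lfloor\frac12\log_2L-3\log_2\log_2L\rfloor$. By (3.2), $b\le L$ for large $L$. Now use $\binom nm\ge(n/m)^m$. ∎

These tensors are described by $L^{O(1)}$ bits, so the bound is superpolynomial in the length of the input. Throughout these steps, the iterates remain at least a fixed distance from the Perron vector.

**4.2. Unit parameters and Noda's shift.** For the cheapest form of the NNI, the same construction gives an exponential bound.

THEOREM 4.4. *There is a $c'>0$ such that, for all large $L$, some problem of size $L$ and dimension three requires at least $c'2^{L/12}$ steps when $\theta_k=1$ and $\sigma_k=\overline\lambda(\mathbf x_k)$ for all $k$.*

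*Proof.* In (3.1), take $n=1$, a small constant $\eta$, and $\varepsilon=2^{-L/4}$. Delete $q_1$, and replace the term $\eta^3$ in $F_1$ by a small real parameter $\zeta>0$. The proof of Lemma 3.2 is unchanged. Put $\omega=(\eta\varepsilon^2/4)^{1/3}$ and $y=P_1/\omega$, so that $y_0=\zeta/\omega$.

Suppose that $\mathbf x\in\mathcal B$ and $1/2\le y\le2$. For small $\varepsilon$, the largest ratio is in row $p_1$. Therefore
$$s=\varepsilon P_1(1+O(\eta)),\qquad a_0=(\varepsilon/P_1)(1+O(\eta)),\qquad a_1=1+o(1),$$
where $o(1)$ refers to $\varepsilon\to0$. By (3.7), $\mathbf g=o(1)$, so $\gamma=1/2+o(1)$ by (3.6). Since $P_0=1+O(\eta)$,
$$u_0=\frac{\varepsilon}{2P_1}(1+O(\eta)),\qquad u_1=\eta u_0+O(\omega).$$
Substitution into (3.4) gives
$$y'=y^{-2}(1+O(\eta)).\tag{4.5}$$
In particular, $y'>2$ if $y=1/2$, and $y'<1/2$ if $y=2$.

Each such step changes the components by at most a constant multiple of $\varepsilon^{1/3}$. Hence, for a suitable $c'$, the iterates stay in $\mathcal B$ up to time $\lceil c'\varepsilon^{-1/3}\rceil$, provided that $y$ stays in $[1/2,2]$.

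Let $I_0=[\omega/2,2\omega]$. Suppose that $I_k\subseteq\dots\subseteq I_0$ are closed intervals and that each $y_i$, $i\le k$, as a function of $\zeta$, maps $I_i$ onto $[1/2,2]$. Then $y_{k+1}$ is continuous on $I_k$. By (4.5), it maps some closed subinterval $I_{k+1}$ onto $[1/2,2]$. Choose $\zeta$ in the interval with index $\lceil c'\varepsilon^{-1/3}\rceil$. Up to that time $\overline\lambda-\underline\lambda\ge\varepsilon^2$ and $\overline\lambda\le2$, so (2.1) fails. ∎

The number $\zeta$ is finely tuned. Thus Theorem 4.4, unlike Corollary 4.3, is a bound in terms of the magnitudes of the entries and not their bit length.

## 5. A matching upper bound.

Let $\mathcal A$ be irreducible and nonnegative, with $N\le L$ and $\operatorname{dist}(\mathbf x_0,\mathbf x_*)\le L$. We may assume that $L$ exceeds an absolute constant. We scale $\mathcal A$ so that $\overline\lambda(\mathbf x_0)=1$, and then $e^{-2L}\le\rho\le1$. The notation of sections 3 and 4 is no longer in force.

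We work with $\mathbf u=\log\mathbf x$ and write $\operatorname{dist}(\mathbf u,\mathbf v)=\operatorname{osc}(\mathbf u-\mathbf v)$. Define
$$\mathbf f(\mathbf u)=\frac{\mathcal A\mathbf x^2}{\mathbf x^{[2]}}-\rho\mathbf e,\qquad\operatorname{gap}\mathbf u=\operatorname{osc}\mathbf f(\mathbf u),\qquad\mathcal K_\tau=\{\mathbf u:\operatorname{gap}\mathbf u\le\tau\}.$$
By Theorem 2.1, $\|\mathbf f(\mathbf u)\|_\infty\le\operatorname{gap}\mathbf u$. Each $\mathbf f^{(i)}$ is convex, is invariant under adding multiples of $\mathbf e$, and is nondecreasing in $\mathbf u^{(j)}$ for $j\ne i$. In particular,
$$\mathbf f^{(i)}(\mathbf u)\le\mathbf f^{(i)}(\mathbf v)\quad\text{if }\mathbf u-\mathbf v\text{ attains its maximum at }i.\tag{5.1}$$

**5.1. Comparison with the implicit Euler scheme.** The first lemma is standard (compare [4]). We include its short proof.

LEMMA 5.1. *For $h>0$, the equation $\mathbf y-h\mathbf f(\mathbf y)=\mathbf u$ has a unique solution $\mathbf y=J_h\mathbf u$. The map $J_h$ is order preserving and componentwise convex, and it commutes with adding multiples of $\mathbf e$. Hence it is nonexpansive for $\|\cdot\|_\infty$ and for $\operatorname{dist}$. Moreover,*
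$$\min\mathbf f(\mathbf u)\,\mathbf e\le\mathbf f(J_h\mathbf u)\le\max\mathbf f(\mathbf u)\,\mathbf e,\tag{5.2}$$
$$\operatorname{gap}J_h\mathbf u\le\tau+2\operatorname{dist}(\mathbf u,\mathcal K_\tau)/h.\tag{5.3}$$

*Proof.* For small $t>0$, the map $\mathbf y\mapsto\mathbf y-t(\mathbf y-h\mathbf f(\mathbf y)-\mathbf u)$ preserves order on the box between $\mathbf u+h\min\mathbf f(\mathbf u)\mathbf e$ and $\mathbf u+h\max\mathbf f(\mathbf u)\mathbf e$, and it maps this box into itself. A fixed point gives existence and (5.2).

By (5.1), $\mathbf y-h\mathbf f(\mathbf y)\le\mathbf z-h\mathbf f(\mathbf z)$ implies $\mathbf y\le\mathbf z$. This gives uniqueness and order preservation. Applied to a convex combination of two solutions, it also gives convexity.

Finally, $h\operatorname{gap}J_h\mathbf u=\operatorname{dist}(J_h\mathbf u,\mathbf u)$. For any $\mathbf v\in\mathcal K_\tau$, this is at most $2\operatorname{dist}(\mathbf u,\mathbf v)+h\tau$. ∎

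An *$h$-step* is a step of (1.1) with $\theta=1$ and $\sigma=\overline\lambda(\mathbf x)+1/(2h)$.

LEMMA 5.2. *If $h\operatorname{gap}\mathbf u\le\alpha\le1/4$, then the result $\mathbf u'$ of an $h$-step satisfies $\operatorname{dist}(\mathbf u',J_h\mathbf u)\le C_0\alpha^2$, where $C_0$ is an absolute constant.*

*Proof.* Let $\widehat A_{ijk}=A_{ijk}\mathbf x^{(j)}\mathbf x^{(k)}/(\mathbf x^{(i)})^2$, and define a matrix $Q$ by
$$(Q\mathbf v)^{(i)}=h\sum_{j,k}\widehat A_{ijk}\big(\mathbf v^{(j)}+\mathbf v^{(k)}-2\mathbf v^{(i)}\big).$$
It has nonnegative off-diagonal entries and zero row sums, so $R=(I-Q)^{-1}$ is stochastic. Put $\boldsymbol\phi=h(\mathbf f(\mathbf u)-\max\mathbf f(\mathbf u)\mathbf e)$. Its components lie in $[-\alpha,0]$.

By (1.1), a positive multiple $\mathbf z$ of $\mathbf w/\mathbf x$ satisfies
$$\mathbf z-2\boldsymbol\phi\circ\mathbf z-Q\mathbf z=\mathbf e.$$
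The rows at which $\mathbf z$ is largest and smallest show that $(1+2\alpha)^{-1}\mathbf e\le\mathbf z\le\mathbf e$. Hence $\mathbf z=\mathbf e+2R\boldsymbol\phi+O(\alpha^2)$ componentwise. The new iterate is proportional to $\mathbf x\circ(\mathbf e+t\mathbf z)$, where $t=\|\mathbf x\|/\|\mathbf x\circ\mathbf z\|=1+O(\alpha)$. Thus, up to a multiple of $\mathbf e$,
$$\mathbf u'=\mathbf u+R\boldsymbol\phi+O(\alpha^2).\tag{5.4}$$

Now let $\boldsymbol\chi=J_h\mathbf u-\mathbf u-h\max\mathbf f(\mathbf u)\mathbf e$. By (5.2), its components also lie in $[-\alpha,0]$. Expanding the exponentials in $\mathbf f(\mathbf u+\boldsymbol\chi)$ gives $\boldsymbol\chi=\boldsymbol\phi+Q\boldsymbol\chi+\mathbf r$, where
$$0\le\mathbf r^{(i)}\le h\sum_{j,k}\widehat A_{ijk}\big(\boldsymbol\chi^{(j)}+\boldsymbol\chi^{(k)}-2\boldsymbol\chi^{(i)}\big)^2\le2\big(Q\boldsymbol\chi^{[2]}-2\boldsymbol\chi\circ Q\boldsymbol\chi\big)^{(i)}.$$
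We have $-\boldsymbol\chi\circ Q\boldsymbol\chi=\boldsymbol\chi\circ(\boldsymbol\phi+\mathbf r-\boldsymbol\chi)\le\alpha^2\mathbf e$. Since $RQ=R-I$, it follows that $0\le R\mathbf r\le6\alpha^2\mathbf e$. Therefore $\boldsymbol\chi=R\boldsymbol\phi+O(\alpha^2)$, and (5.4) completes the proof. ∎

A *schedule* is a list $h_1,\dots,h_r$ of positive numbers, executed as $h_i$-steps in this order. Its *duration* is $\sum h_i$, and its *ideal map* is $S=J_{h_r}\cdots J_{h_1}$. The *defect* of an execution from $\mathbf u$ is the distance between its result and $S\mathbf u$.

By Lemma 5.1, defects are subadditive under concatenation. An execution increases the distance to $\mathbf u_*=\log\mathbf x_*$, or to any $\mathcal K_\tau$, by at most its defect. All schedules below are independent of $\mathcal A$ and $\mathbf x_0$.

**5.2. Removing small errors.** Let $\tau_0=2^{-5L}$, and let $B=O(\log L)$ be the least integer with $(\tau_0/6)^{(2/3)^B}\ge1/2$. Put
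$$\Lambda=4^{B+1},\qquad M=C_1L\Lambda^2,$$
where $C_1$ is a sufficiently large absolute constant. Both $\Lambda$ and $M$ are $L^{O(1)}$.

LEMMA 5.3. *For $\tau\ge\tau_0$ and $0<\delta\le M^{-2}$, there is a schedule $\mathcal C(\delta,\tau)$ with $2^{O((\log L)^2)}$ steps and duration in $[\delta/\tau,8\delta/\tau]$. It takes every $\mathbf u$ with $\operatorname{dist}(\mathbf u,\mathcal K_\tau)\le\delta$ into $\mathcal K_{\Lambda\tau}$, with defect at most $M\delta^2$.*

*Proof.* For $b=0,\dots,B$, we construct schedules $\mathcal C_b(\delta,\tau)$ under the additional assumption $\delta\le(\tau_0/6)^{(2/3)^b}$. They will have the stated properties with $\Lambda$ replaced by $\Lambda_b=4^{b+1}$, except that the duration is zero for $b=0$. The additional assumption is automatic for $b=B$, and we take $\mathcal C=\mathcal C_B$.

The ratios at a point of $\mathcal K_\tau$ are at most $1+\tau$. Hence
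$$\operatorname{gap}\mathbf u\le\tau+6\delta(1+\tau)\le2\tau+6\delta.\tag{5.5}$$
Thus the empty schedule serves as $\mathcal C_0$.

For $b\ge1$, let $I=O(L)$ be the least positive integer with $2^I\Lambda_b\tau\ge2\tau+1$. Put $\delta'=C_0(4\Lambda\delta)^2$. By the choice of $C_1$,
$$2I\delta'\le M\delta^2\le\delta^{3/2}.$$
The schedule has stages $i=I,I-1,\dots,1$. Stage $i$ is one step with $h_i=4\delta/(2^i\tau)$, followed by $\mathcal C_{b-1}(\delta',2^{i+1}\tau)$. The latter is defined because $\delta'\le\delta^{3/2}$.

We claim that the current vector $\mathbf v$ before stage $i$ satisfies
$$\operatorname{gap}\mathbf v\le2^i\Lambda_b\tau,\qquad\operatorname{dist}(\mathbf v,\mathcal K_\tau)\le2\delta.$$
This holds initially by (5.5). If it holds before stage $i$, then (5.3) gives $J_{h_i}\mathbf v\in\mathcal K_{2^{i+1}\tau}$. By Lemma 5.2 with $\alpha=4\Lambda\delta$, the actual step ends within $\delta'$ of this point. The rest of the stage therefore reduces the gap to at most $2^{i+1}\Lambda_{b-1}\tau=2^{i-1}\Lambda_b\tau$.

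Each stage has defect at most $\delta'+M\delta'^2\le2\delta'$. The accumulated defect is thus at most $M\delta^2\le\delta$. This proves the claim, and the final gap is at most $\Lambda_b\tau$.

The $h_i$ sum to a number in $[2\delta/\tau,4\delta/\tau]$, and the inner schedules add at most $4\delta'/\tau$ to the duration. The number of steps is at most $(O(L))^B$. ∎

**5.3. Removing large errors.** The next lemma gives a polynomial bound, independent of any mixing rate, on the time for an ideal orbit to become nearly stationary.

LEMMA 5.4. *Let $N\le L$. Let $S:\mathbb R^N\to\mathbb R^N$ be order preserving and componentwise convex, and let it commute with adding multiples of $\mathbf e$. Suppose that an orbit $\mathbf y_{k+1}=S\mathbf y_k$ satisfies*
$$\|\mathbf y_{k+1}-\mathbf y_k\|_\infty\le\kappa\le1,\qquad\|\mathbf y_k-\mathbf y_l\|_\infty\le2L\qquad\text{for all }k,l\ge0.$$
*For every positive integer $H$, there is a $K=(2LH/\kappa)^{O(1)}$, depending only on $L,H,\kappa$, such that $\|\mathbf y_{k+a}-\mathbf y_k\|_\infty\le L\kappa$ for all $k\ge K$ and $0\le a\le H$.*

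*Proof.* Let the rows of $P_k$ be subgradients at $\mathbf y_k$ of the components of $S$. The assumptions on $S$ make $P_k$ stochastic, and
$$\mathbf y_{l+1}-\mathbf y_{k+1}\ge P_k(\mathbf y_l-\mathbf y_k)\qquad\text{for all }k,l.\tag{5.6}$$
Put $q=\lceil4HL/\kappa\rceil$ and $A=Lq$. Fix $k_1\ge K$ and an index $i$. Define a Markov chain backward in time: $I_{k_1}=i$, and for $k=k_1-1,\dots,A$, the index $I_k$ is drawn from row $I_{k+1}$ of $P_k$. For $|a|\le A$, set
$$V_k^a=(\mathbf y_{k+a}-\mathbf y_k)^{(I_k)}.$$

By (5.6), $2L-V_k^a$ is a submartingale as $k$ decreases, with values in $[0,4L]$. The second moment of a nonnegative submartingale increases in each step by at least the expected squared increment. Thus
$$\sum_{|a|\le A}\sum_k\mathbb E(V_k^a-V_{k+1}^a)^2\le48AL^2.$$
Divide the transitions into blocks of length $L$. By the Cauchy–Schwarz inequality, a polynomially bounded $K$ ensures that some block $k_0\le k<k_0+L$ has
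$$\mathbb E\,\Omega\le\frac{\kappa}{6H},\qquad\text{where }\ \Omega=\max_{|a|\le A}\sum_{k=k_0}^{k_0+L-1}|V_k^a-V_{k+1}^a|.$$

On every sample path, two of $I_{k_0},\dots,I_{k_0+L}$ coincide, say $I_k=I_{k+p}=j$ with $1\le p\le L$. Write $Y_l=\mathbf y_l^{(j)}$. Then
$$\big|(Y_{k+a+p}-Y_{k+a})-(Y_{k+p}-Y_k)\big|=|V^a_{k+p}-V^a_k|\le\Omega,\qquad|a|\le A.$$
Summing over $a=0,p,\dots,(q-1)p$ gives $|Y_{k+p}-Y_k|\le\Omega+2L/q$. Hence $|Y_{k+a+p}-Y_{k+a}|\le2\Omega+2L/q$ for all $|a|\le A$.

For $|a|\le H$, we can pass from $k$ to $k+a$ by at most $H$ jumps of length $p$ and at most $L-1$ jumps of length one. Therefore
$$|V_{k_0}^a|\le\Omega+|V_k^a|\le(2H+1)\Omega+\kappa/2+(L-1)\kappa.$$
Taking expectations gives
$$(\mathbf y_{k_1+a}-\mathbf y_{k_1})^{(i)}=V_{k_1}^a\ge\mathbb EV_{k_0}^a\ge-L\kappa.$$
This holds for all $i$, all $k_1\ge K$, and all $|a|\le H$. Applying it to $(k_1,a)$ and $(k_1+a,-a)$ proves the lemma. ∎

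We also need a discrete form of an inequality of Brézis [2] that compares resolvents with trajectories.

LEMMA 5.5. *Let $\mathbf v_i=J_{h_i}\mathbf v_{i-1}$ and $\|\mathbf v_i-\mathbf v_0\|_\infty\le\omega$ for $1\le i\le r$. Put $t=\sum h_i$. Then $\|J_t\mathbf v_0-\mathbf v_0\|_\infty\le3\omega$.*

*Proof.* Let $\mathbf z=J_t\mathbf v_0$ and $\mu_i=\max(\mathbf z-\mathbf v_i)$. If $\mu_i$ is attained at $j$, then (5.1) gives
$$\frac{(\mathbf v_i-\mathbf v_{i-1})^{(j)}}{h_i}=\mathbf f^{(j)}(\mathbf v_i)\ge\mathbf f^{(j)}(\mathbf z)=\frac{(\mathbf z-\mathbf v_0)^{(j)}}t\ge\frac{\mu_0-2\omega}t.$$
Thus $\mu_{i-1}-\mu_i\ge h_i(\mu_0-2\omega)/t$. Summation gives $\omega\ge\mu_0-\mu_r\ge\mu_0-2\omega$. The minimum of $\mathbf z-\mathbf v_0$ is treated in the same way. ∎

LEMMA 5.6. *For $2^{-4L}\le\tau\le1$, there is a schedule with $2^{O((\log L)^2)}$ steps that takes every $\mathbf u\in\mathcal K_\tau$ with $\operatorname{dist}(\mathbf u,\mathbf u_*)\le2L$ into $\mathcal K_{\tau/2}$, with defect at most $2M^{-2}$.*

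*Proof.* Let $\kappa=1/(13LM^2)$ and $H=48L\Lambda^2$, and take $K$ from Lemma 5.4. Put $\zeta=\min\{\kappa/16,\ 1/(2KM)\}$. The numbers $1/\kappa$, $H$, $K$, and $1/\zeta$ are all $L^{O(1)}$.

A *round* consists of $\lfloor\kappa/\zeta^2\rfloor$ repetitions of $\mathcal C(\zeta^2,\Lambda\tau)$, followed by $\mathcal C(\zeta,\tau)$. Since $\Lambda\ge16$, its duration lies in $[\kappa/(2\Lambda\tau),\ \kappa/\tau]$. We execute $K$ rounds.

By induction, every round begins in $\mathcal K_{\Lambda\tau}$ and has defect at most $2M\zeta^2$. Indeed, its repetitions accumulate a defect of at most $\kappa M\zeta^2\le\zeta^2$, so Lemma 5.3 applies to each of them. The defect accumulated from the beginning of the first round is at most $2KM\zeta^2\le\zeta$. Since $\mathbf u\in\mathcal K_\tau$, Lemma 5.3 also applies to $\mathcal C(\zeta,\tau)$, which returns the iterate to $\mathcal K_{\Lambda\tau}$.

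Let $S$ be the ideal map of a round, and let $\mathbf y_k=S^k\mathbf u$. After $K$ rounds, the actual iterate is within distance $\zeta$ of $\mathbf y_K$. All ideal iterates lie in $\mathcal K_\tau$, so during one round they move by at most $\kappa$ in the maximum norm.

After adding a multiple of $\mathbf e$ to $\mathbf u_*$, we have $\|\mathbf u-\mathbf u_*\|_\infty\le L$. Since $S\mathbf u_*=\mathbf u_*$, the orbit satisfies the assumptions of Lemma 5.4. Consequently, all ideal iterates in the $H$ rounds after $\mathbf y_K$ lie within $2L\kappa$ of $\mathbf y_K$ in the maximum norm.

These $H$ rounds have total duration $t\ge H\kappa/(2\Lambda\tau)$. By Lemma 5.5, $\mathbf z=J_t\mathbf y_K$ satisfies
$$\operatorname{dist}(\mathbf z,\mathbf y_K)\le12L\kappa,\qquad\operatorname{gap}\mathbf z\le\frac{12L\kappa}t\le\frac{\tau}{2\Lambda}.$$
The actual iterate is therefore within $13L\kappa=M^{-2}$ of $\mathcal K_{\tau/(2\Lambda)}$. Since $\tau/(2\Lambda)\ge\tau_0$, we can finish with $\mathcal C(M^{-2},\tau/(2\Lambda))$. The total defect is at most $\zeta+M^{-3}\le2M^{-2}$. ∎

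THEOREM 5.7. *For every integer $L\ge2$, there are an integer $T=2^{O((\log L)^2)}$ and positive numbers $s_0,\dots,s_{T-1}$, depending only on $L$, with the following property. Let $\mathcal A$ be an irreducible nonnegative third order tensor of dimension at most $L$, and let $\mathbf x_0>0$ be a unit vector with $\operatorname{dist}(\mathbf x_0,\mathbf x_*)\le L$. Then (1.1) with*
$$\theta_k=1,\qquad\sigma_k=\overline\lambda(\mathbf x_k)+s_k\overline\lambda(\mathbf x_0)$$
*satisfies (2.1) at $k=T$.*

*Proof.* With our scaling, $\log\mathbf x_0\in\mathcal K_1$. Concatenate the schedules of Lemma 5.6 for $\tau=1,2^{-1},\dots,2^{1-4L}$. Their defects sum to at most $8LM^{-2}\le1$, so each begins within distance $2L$ of $\mathbf u_*$. At the end, the gap is at most $2^{-4L}$, while $\overline\lambda\ge\rho\ge2^{-3L}$. Take $s_k=1/(2h_k)$, where $h_0,h_1,\dots$ is the concatenated schedule. ∎

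Corollary 4.3 and Theorem 5.7 together give the following result.

COROLLARY 5.8. *Let $W(L)$ be the maximum, over problems of size $L$, of the least number of steps in which an admissible run satisfies (2.1). Then*
$$2^{(1/8-o(1))(\log_2L)^2}\le W(L)\le2^{O((\log L)^2)}.$$

## 6. Conclusion.

No choice of positive parameters and of shifts $\sigma_k\ge\overline\lambda(\mathbf x_k)$ makes the NNI polynomial on positive third order tensors. The best worst-case step count in this class is quasi-polynomial, and it is attained, up to the constant in the exponent, without a line search. A polynomial method must therefore change the update or the linear system in (1.1), or use shifts below the Collatz–Wielandt upper bound $\overline\lambda(\mathbf x_k)$.

These are worst-case results. The schedule of Theorem 5.7 serves to show sharpness and is not intended for computation. We have not determined the constant in the exponent, and our examples are not fully symmetric tensors. We also do not know whether a quasi-polynomial bound can be attained with $\sigma_k=\overline\lambda(\mathbf x_k)$ and varying $\theta_k$. Theorem 4.4 rules this out for $\theta_k\equiv1$.
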